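\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{On the Joint Uniqueness of the Optimal Input and Quantizer for
Binary-Input Channels with Gaussian Outputs or a Log-Concave
Log-Likelihood Ratio Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary input $X$ is sent over a noisy channel, and the output is quantized to a symbol $Z$ with $K\ge2$ values. Nguyen and Nguyen asserted that, for $K=2$ and a fixed input distribution, $I(X;Z)$ has a single stationary point as a function of the likelihood ratio threshold. We show that this needs further hypotheses, and we prove a stronger statement for two classes of channels: those whose two output laws are distinct Gaussians on the line, with equal or unequal variances, and those whose log-likelihood ratio has a log-concave density. For these channels and every $K$, there is exactly one stationary vector of likelihood ratio thresholds for each nondegenerate input distribution. Moreover, the optimized mutual information is strictly concave in the input distribution, and there is exactly one stationary point when the input and the thresholds vary together. Hence a uniform input and a symmetric quantizer are jointly optimal for antipodal signaling in Gaussian noise. For $K=2$ this proves a capacity formula for the peak-limited Gaussian channel that Koch and Lapidoth observed numerically. Finally, whenever the log-likelihood ratio is finite and has no atoms, the optimal binary quantizer is unique for all but countably many input distributions.
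\end{abstract}

\begin{IEEEkeywords}
Channel quantization, mutual information, capacity, uniqueness.
\end{IEEEkeywords}

\section{Introduction}

A digital receiver keeps only a few bits of each observation, and the mutual information between the transmitted symbol and those bits limits the rate of any code used on the link. It is therefore natural to place the quantizer thresholds so as to maximize this information. If the transmitter can also choose its input distribution, then the two should be optimized together. Neither problem is concave, so a solution of the first-order conditions need not be optimal. A theorem that guarantees a single stationary point removes this difficulty, and on a symmetric channel it forces the optimal design to be symmetric.

Nguyen and Nguyen \cite{NN20} studied a binary input $X$ with a fixed distribution and a binary quantizer output $Z$. Their main theorem \cite[Theorem 3]{NN20} states that $I(X;Z)$ has only one stationary point as a function of the threshold on the posterior probability, under smoothness assumptions alone. In that generality the statement is false, as we show in Example \ref{ex:quartic}. In the journal version \cite{NN20j} it is replaced by necessary conditions of fixed-point type and a procedure that lists all locally optimal quantizers.

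In this paper, we prove the uniqueness statement under a hypothesis on the channel, and we extend it to any number of levels and to a variable input distribution. The hypothesis holds for \emph{any two distinct Gaussian output laws on the line}, and for any channel whose log-likelihood ratio (LLR) has a log-concave density. For such channels and every number of levels $K\ge2$, Theorem \ref{thm:main} shows the following.
\begin{enumerate}
\item For each $p=P(X=1)\in(0,1)$, exactly one vector of LLR thresholds is stationary. It gives the only optimal quantizer.
\item The largest mutual information attainable with $K$ levels is a strictly concave function of $p$.
\item As a function of $p$ and the thresholds together, $I(X;Z)$ has exactly one stationary point. It is the only capacity-achieving pair.
\end{enumerate}
The assertion of \cite{NN20} is the first item with $K=2$. For binary quantizers, we also show that the hypothesis can be weakened to a finite LLR without atoms, if one asks only for a unique maximizer and excludes countably many values of $p$ (Theorem \ref{thm:generic}).

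Section \ref{sec:related} reviews earlier work, and Section \ref{sec:problem} sets up the problem. Section \ref{sec:structure} reduces it to LLR thresholds and introduces our hypothesis. Section \ref{sec:unique} contains the uniqueness theorems, and Section \ref{sec:examples} gives examples. The lemmas are proved in the Appendix.

\section{Related Work}
\label{sec:related}

The form of an optimal quantizer is well understood. Building on Burshtein et al.\ \cite{Burshtein}, Kurkoski and Yagi \cite{KY14,KY17} showed that for a binary input it suffices to threshold the posterior probability. They also noted that the binary erasure channel has two optimal binary quantizers, neither of them symmetric \cite{KY14}. The problem can be viewed as clustering under the Kullback--Leibler divergence \cite{ZK16}. Theorem \ref{thm:structure} below restates these ideas in the form that we need. Zimmermann \cite{Zimmermann} studied the monotone dependence of an optimal binary split on the class weights, and his is the closest work we know to Theorem \ref{thm:generic}.

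Uniqueness has mostly been studied in source coding. For a log-concave source density and a squared or suitable convex error, it goes back to Fleischer \cite{Fleischer}, Trushkin \cite{Trushkin} and Kieffer \cite{Kieffer}. Boutoille and Pag\`es \cite{BP25} recently treated log-concave sources under a class of Bregman divergences. We borrow from this literature the plan of showing that a tridiagonal Hessian is definite at every stationary point. For fixed $p$ and a log-concave LLR density, our argument is an adaptation of the classical one, and we do not count that case among our main contributions. Gaussian laws with unequal variances are different. There the LLR and the posterior both have unbounded densities, so neither is log-concave, and a single cell can contribute to the Hessian with the wrong sign. We handle this by letting adjacent cells compensate each other. For Gaussian laws with equal variances and a uniform input, Wang et al.\ \cite{Wang} argued that the mutual information is quasi-concave over symmetric quantizers with three or four levels, and they used a brute-force search for more levels.

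The joint optimization of the input and the quantizer has been considered in \cite{KY12,MD13,AM15,NN21}, among other works. The mutual information is concave in $p$ for each quantizer, but a maximum of concave functions need not be concave, and we know of no earlier result like items 2) and 3) above. Singh, Dabeer and Madhow \cite{SDM} found the capacity of the Gaussian channel with a symmetric one-bit quantizer. Koch and Lapidoth \cite{KL13} showed that asymmetric quantizers do better at low SNR under an average-power constraint. Under a peak-power constraint they reduced the capacity to a maximum over one threshold, and they reported numerical evidence that the threshold zero is always best. Corollary \ref{cor:peak} proves this.

\section{Problem Description}
\label{sec:problem}

The input $X\in\{0,1\}$ has $P(X=1)=p\in(0,1)$. Given $X=i$, the output $Y$ has a positive density $\phi_i$ with respect to some measure on an arbitrary output space. The LLR is
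$$L=\log\frac{\phi_1(Y)}{\phi_0(Y)},$$
and we assume throughout that its distribution has no atoms. Logarithms are natural.

A $K$-level quantizer is any rule, possibly randomized, that produces $Z\in\{1,\dots,K\}$ from $Y$. Its cells are not required to be intervals of $Y$. We identify two quantizers if they agree almost surely after relabeling. The two problems of interest are
\begin{equation}
V(p)=\max_{K\text{-level quantizers}}I(X;Z),\qquad C=\max_{p}V(p).
\end{equation}
A pair consisting of $p$ and a quantizer is capacity-achieving if it attains $C$.

A \emph{threshold quantizer} is given by $\bt=(t_1,\dots,t_{K-1})$ with $t_0<t_1<\dots<t_{K-1}<t_K$, where $t_0$ and $t_K$ are the ends, possibly infinite, of the support of $L$. It outputs $Z=j$ when $L$ lies in the cell $(t_{j-1},t_j)$. Stationary points always refer to this open set of vectors $\bt$.

\section{Optimal Quantizer Structure}
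\label{sec:structure}

We use the notation below.
\begin{enumerate}
\item $H(b)$ is the binary entropy, and $D(a\|b)$ is the divergence between Bernoulli laws with parameters $a$ and $b$.
\item $u(t)=pe^t/(1-p+pe^t)$, so that $U=u(L)$ equals $P(X=1|Y)$.
\item For a threshold quantizer, $A_{ij}=P(Z=j|X=i)$, $q_j=(1-p)A_{0j}+pA_{1j}$, and $c_j=\log(A_{1j}/A_{0j})$.
\item $a_j=u(t_j)$ is the posterior at threshold $j$, and $b_j=u(c_j)=P(X=1|Z=j)$ is the posterior of cell $j$.
\end{enumerate}
For $K=2$, $a_1$ is the variable $a$ of \cite{NN20}, a smooth increasing reparametrization of $t_1$. The mutual information of a threshold quantizer is
\begin{equation}
\label{eq:I}
I(p,\bt)=H(p)-\sum_{j=1}^Kq_jH(b_j).
\end{equation}

\begin{theorem}
\label{thm:structure}
For each $p$ and $K$, an optimal quantizer exists. Every optimal quantizer is a threshold quantizer whose $K$ cells have positive probability.
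\end{theorem}

\begin{proof}
First consider threshold quantizers, allowing $-\infty\le t_1\le\dots\le t_{K-1}\le\infty$. Since $L$ has no atoms, (\ref{eq:I}) is continuous on this compact set and has a maximizer. Any cell of positive probability can be cut into two intervals of positive probability. Their posteriors differ, so the cut increases $I$, by the strict concavity of $H$. Hence a maximizer has no null cell, for otherwise one threshold would be free to make such a cut.

Now take any quantizer, discard its null outputs, and put $b_z=\mathbb E[U|Z=z]\in(0,1)$. For any numbers $b'_z\in(0,1)$, expanding the divergences gives
\begin{equation}
\label{eq:pyth}
\mathbb E\,D(U\|b'_Z)=I(X;Y)-I(X;Z)+\mathbb E\,D(b_Z\|b'_Z).
\end{equation}
Let $Z'$ be the value $b$, among the $b_z$, that minimizes $D(U\|b)$. For $b<b'$, the difference $D(U\|b)-D(U\|b')$ is affine and strictly increasing in $U$. So the minimizer is almost surely unique, and $Z'$ is a threshold quantizer with at most $K$ cells. Applying (\ref{eq:pyth}) to $Z$ and then to $Z'$,
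$$I(X;Y)-I(X;Z)=\mathbb E\,D(U\|b_Z)\ge\mathbb E\,D(U\|Z')\ge I(X;Y)-I(X;Z').$$
Thus the best threshold quantizer is optimal. If $Z$ is optimal, then so is $Z'$. In that case $Z'$ takes $K$ values, the $b_z$ are distinct, and equality in the first inequality forces $b_Z=Z'$ almost surely.
\end{proof}

We now state the hypothesis of the main theorem. It involves the smooth function
$$\kappa(s)=\frac{s}{1-e^{-s}}-1,\qquad \kappa(0)=0.$$

\noindent\textbf{Assumptions:}
\begin{enumerate}
\item Given $X=i$, $L$ has a density $w_i$ that is positive and continuous on an open interval $J$ and zero outside it. Then $w_1(t)=e^tw_0(t)$, so every nonempty interval $(t_-,t_+)\subseteq J$ contains its own LLR
$$c=c(t_-,t_+)=\log\frac{\int_{t_-}^{t_+}w_1(t)\,dt}{\int_{t_-}^{t_+}w_0(t)\,dt}.$$
\item There is a function $\eta:J\to[0,\infty)$ such that $R(t,c)=1-\eta(t)\kappa(t-c)$ is positive on $J\times J$, and every nonempty interval $(t_-,t_+)\subseteq J$ satisfies
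\begin{equation}
\label{eq:cell}
\frac{\partial c/\partial t_-}{R(t_-,c)}+\frac{\partial c/\partial t_+}{R(t_+,c)}\le1.
\end{equation}
If $t_-$ or $t_+$ is an end of $J$, the corresponding term is omitted.
\end{enumerate}

\textbf{Remark:} The assumptions involve neither $p$ nor $K$. With $\eta=0$, (\ref{eq:cell}) says that when a cell is translated, its LLR moves no faster than the cell. This is the analogue of the property used in \cite{Fleischer,Trushkin,Kieffer}. A positive $\eta$ relaxes the requirement at the left end of each cell and tightens it at the right end.

\begin{lemma}
\label{lem:channels}
Assumptions 1 and 2 hold in each of the following cases.

(1) Given $X=1$, $L$ has a log-concave density.

(2) $\phi_0$ and $\phi_1$ are Gaussian densities on $\mathbb R$ with arbitrary means and with variances $\sigma_0^2<\sigma_1^2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:channels}.
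\end{proof}

\section{Uniqueness of the Optimal Quantizer and Input for a Given Number of Levels}
\label{sec:unique}

We need two lemmas on the derivatives of $I$. For the sake of an induction, they are stated for a slightly more general problem. Given $T\in J\cup\{\sup J\}$, let $\mathcal P(K,T)$ be the problem of maximizing the expression (\ref{eq:I}) over partitions of $(t_0,T)$ into $K$ intervals, so that $t_K=T$. The original problem has $T=\sup J$.

Put $\rho=\log\frac p{1-p}$ and $w=(1-p)w_0+pw_1$. Since $u'=u(1-u)$, differentiation in $c$ shows that
\begin{equation}
\label{eq:Dint}
D(u(t)\|u(c))=\int_t^c\big(u(x)-u(t)\big)\,dx.
\end{equation}
For each cell let $S_j=q_jb_j(1-b_j)$. For each threshold, $1\le j\le K-1$, let
\begin{align*}
F_j&=D(a_j\|b_{j+1})-D(a_j\|b_j), & E_j&=w(t_j)\int_{c_j}^{c_{j+1}}\big(u(x)-a_j\big)^2dx,\\
\beta_j^-&=w(t_j)(a_j-b_j), & \beta_j^+&=w(t_j)(b_{j+1}-a_j).
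\end{align*}
The numbers $S_j$, $E_j$ and $\beta_j^\pm$ are positive. Let $E=\diag(E_1,\dots,E_{K-1})$, and let $N$ be the symmetric matrix with quadratic form
\begin{equation}
\label{eq:N}
\xi^\top N\xi=\sum_{j=1}^{K-1}(\beta_j^-+\beta_j^+)\xi_j^2-\sum_{j=1}^K\frac{(\beta_{j-1}^+\xi_{j-1}+\beta_j^-\xi_j)^2}{S_j},
\end{equation}
where terms containing $\xi_0$ or $\xi_K$ are omitted.

\begin{lemma}
\label{lem:deriv}
Under Assumption 1, in the problem $\mathcal P(K,T)$ we have $\partial I/\partial t_j=w(t_j)F_j$. The $F_j$ are continuously differentiable in $(p,\bt)$, and in $(p,\bt,T)$ for $T\in J$. If $\bt$ is stationary, then
\begin{equation}
\label{eq:jac}
w(t_j)\frac{\partial F_j}{\partial t_k}=-(N+E)_{jk},\qquad w(t_j)\frac{\partial F_j}{\partial\rho}=-E_j.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:deriv}.
\end{proof}

\begin{lemma}
\label{lem:psd}
Under Assumptions 1 and 2, $N$ is positive semidefinite at every stationary vector of $\mathcal P(K,T)$.
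\end{lemma}
\begin{proof}
See Appendix \ref{app:psd}.
\end{proof}

Uniqueness for a fixed $p$ requires only that $N+E$ be positive definite. Lemma \ref{lem:psd} leaves all of $E$ to spare, and this margin is what gives concavity in $p$.

\begin{theorem}
\label{thm:main}
Suppose that $\phi_0$ and $\phi_1$ are any two distinct Gaussian densities on $\mathbb R$, or that $L$ has a log-concave density given $X=1$, or that Assumptions 1 and 2 hold. Then for every $K\ge2$:

(a) For each $p\in(0,1)$, $I(p,\cdot)$ has exactly one stationary point $\bt(p)$, and it is the unique optimal $K$-level quantizer.

(b) $V$ is twice continuously differentiable, and $V''(p)<0$ for all $p\in(0,1)$.

(c) $I$ has exactly one stationary point $(p^*,\bt^*)$ in the variables $(p,\bt)$, and it is the unique capacity-achieving pair.
\end{theorem}

\begin{proof}
For Gaussian densities with equal variances, $L$ is Gaussian given $X=1$, hence log-concave. For unequal variances we may take $\sigma_0<\sigma_1$, because exchanging the inputs only replaces $(p,L)$ by $(1-p,-L)$. By Lemma \ref{lem:channels}, it therefore suffices to work under Assumptions 1 and 2.

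\textbf{Uniqueness for a fixed input.} We show by induction on $k$ that $\mathcal P(k,T)$ has exactly one stationary vector for every $T$. At least one exists, by the first paragraph of the proof of Theorem \ref{thm:structure} applied to $(t_0,T)$. For $k=1$ the vector is empty, and there is nothing to prove.

Assume the claim for $k$. For $s\in J$, let $\tau(s)$ be the stationary vector of $\mathcal P(k,s)$. By Lemmas \ref{lem:deriv} and \ref{lem:psd}, the Jacobian of $(F_1,\dots,F_{k-1})$ is invertible there. The implicit function theorem and uniqueness show that $\tau$ is continuously differentiable. The stationary vectors of $\mathcal P(k+1,T)$ are exactly the vectors $(\tau(s),s)$, $s\in(t_0,T)$, for which
$$G(s):=F_k(\tau(s),s)=0.$$
At a zero of $G$, form the matrices $N$ and $E$ of $\mathcal P(k+1,T)$ and put $\xi=(\tau'(s),1)$. The functions $F_1,\dots,F_{k-1}$ vanish along the curve $(\tau(s),s)$. By (\ref{eq:jac}), the first $k-1$ entries of $(N+E)\xi$ are therefore zero, and the last is $-w(s)G'(s)$. Hence
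$$w(s)G'(s)=-\xi^\top(N+E)\xi<0.$$
A continuously differentiable function on an interval that has a negative derivative at each of its zeros has at most one zero. This completes the induction. With Theorem \ref{thm:structure}, it proves (a).

\textbf{Concavity in the input.} By the implicit function theorem, uniqueness and (\ref{eq:jac}), $\bt(p)$ is continuously differentiable, with
$$p(1-p)\,\bt'(p)=-(N+E)^{-1}E\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. Since $\bt(p)$ is stationary,
\begin{equation}
\label{eq:env}
V'(p)=\frac{\partial I}{\partial p}(p,\bt(p)).
\end{equation}
Now $I$ is a smooth function of $p$ and the $A_{ij}$, and the $A_{ij}$ are continuously differentiable functions of $\bt$ alone. So (\ref{eq:env}) is continuously differentiable, and derivatives in $p$ and $t_j$ commute. Using (\ref{eq:jac}) and $A_{1j}-A_{0j}=q_j(b_j-p)/(p(1-p))$, we obtain at $\bt(p)$
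$$\frac{\partial^2I}{\partial t_j\partial p}=-\frac{E_j}{p(1-p)},\qquad
\frac{\partial^2I}{\partial p^2}=-\sum_{j=1}^K\frac{(A_{1j}-A_{0j})^2}{q_j}=-\frac{\Var(b_Z)}{p^2(1-p)^2}.$$
Lemma \ref{lem:psd} gives $(N+E)^{-1}\preceq E^{-1}$, and therefore
\begin{equation}
\label{eq:V2}
p^2(1-p)^2V''(p)=\mathbf 1^\top E(N+E)^{-1}E\mathbf 1-\Var(b_Z)\le\sum_{j=1}^{K-1}E_j-\Var(b_Z).
\end{equation}

It remains to bound the $E_j$. Put $\delta_j=b_{j+1}-b_j>0$, and let $D_j$ be the common value of $D(a_j\|b_j)$ and $D(a_j\|b_{j+1})$. By (\ref{eq:Dint}), $|u-a_j|$ has integral $D_j$ over each of the intervals $(c_j,t_j)$ and $(t_j,c_{j+1})$. It is less than $a_j-b_j$ on the first and less than $b_{j+1}-a_j$ on the second. Thus
\begin{equation}
\label{eq:E1}
E_j<w(t_j)\,\delta_jD_j.
\end{equation}
Next, $N_{jj}\ge0$ and the standard bound $D(a\|b)\le(a-b)^2/(b(1-b))$ give
\begin{equation}
\label{eq:E2}
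w(t_j)\delta_j\ge\frac{(\beta_j^-)^2}{S_j}+\frac{(\beta_j^+)^2}{S_{j+1}}\ge w(t_j)^2D_j\Big(\frac1{q_j}+\frac1{q_{j+1}}\Big).
\end{equation}
Let $B_j$ be the indicator of $\{Z>j\}$. Then
$$\frac1{q_j}+\frac1{q_{j+1}}\ge\frac1{P(Z\le j)}+\frac1{P(Z>j)}=\frac1{\Var(B_j)},$$
so (\ref{eq:E1}) and (\ref{eq:E2}) yield $E_j<\delta_j^2\Var(B_j)$. Finally, $b_Z=b_1+\sum_j\delta_jB_j$, and indicators of nested events have nonnegative covariance. Hence
$$\sum_jE_j<\sum_j\delta_j^2\Var(B_j)\le\Var(b_Z),$$
and (b) follows from (\ref{eq:V2}).

\textbf{Joint uniqueness.} By (a) and (\ref{eq:env}), $(p,\bt)$ is stationary if and only if $\bt=\bt(p)$ and $V'(p)=0$. Since $0\le V\le H$, the strictly concave function $V$ tends to zero at both ends of $(0,1)$. So $V'$ has exactly one zero $p^*$, which is the unique maximizer of $V$. Together with (a), this proves (c).
\end{proof}

\begin{corollary}
\label{cor:sym}
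Suppose that a channel covered by Theorem \ref{thm:main} is symmetric, that is, $w_0(t)=w_1(-t)$. Then $p^*=1/2$ and $t_j^*=-t_{K-j}^*$ for all $j$. In particular, this holds for antipodal signaling in additive Gaussian noise, for every SNR and every $K\ge2$.
\end{corollary}
\begin{proof}
The map $(p,t_1,\dots,t_{K-1})\mapsto(1-p,-t_{K-1},\dots,-t_1)$ preserves $I$, so it fixes the unique maximizer.
\end{proof}

\begin{corollary}
\label{cor:peak}
Consider the channel with a real input subject to $|X|\le A$, additive Gaussian noise of variance $\sigma^2$, and a freely chosen one-bit output quantizer. For every $A>0$, its capacity is $\log2-H(Q(A/\sigma))$, where $Q$ is the standard Gaussian tail function.
\end{corollary}
\begin{proof}
By \cite[Proposition 1]{KL13}, this capacity is attained by an input supported on $\{-A,A\}$ together with some one-bit quantizer. By Corollary \ref{cor:sym} with $K=2$, the best such pair is the uniform input with the sign quantizer. It produces a binary symmetric channel with crossover probability $Q(A/\sigma)$.
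\end{proof}

\textbf{Algorithmic implication.} For the channels of Theorem \ref{thm:main}, the first-order conditions certify global optimality. When $K=2$, the function $F_1$ changes sign once on $J$, from positive to negative, so $\bt(p)$ can be found by bisection, as proposed in \cite{NN20}. Since $V'$ is decreasing and is given by (\ref{eq:env}), an outer bisection finds $p^*$.

Without Assumptions 1 and 2, a weaker form of uniqueness survives for binary quantizers.

\begin{theorem}
\label{thm:generic}
Let $K=2$, and assume only that $L$ is finite and has no atoms. Then the optimal quantizer is unique for all $p$ outside a countable set.
\end{theorem}
\begin{proof}
For a fixed quantizer, $H(X|Z)$ is concave in $p$. So $V(p)-H(p)$ is a maximum of convex functions, and $V$ is differentiable outside a countable set. Fix a point $p$ of differentiability and an optimal threshold $t$. Put $\pi_i=P(L>t|X=i)$, $q=P(L>t)$ and $d_i=D(\pi_i\|q)$, and note that $0<\pi_0<q<\pi_1<1$. The function $V-I(\cdot,t)$ is nonnegative and vanishes at $p$. Hence
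$$V(p)=(1-p)d_0+pd_1,\qquad V'(p)=\frac{\partial I}{\partial p}(p,t)=d_1-d_0.$$
So $d_0$ and $d_1$ are the same for all optimal thresholds.

Put $\chi_i=|\pi_i-q|/\sqrt{q(1-q)}$ and $\gamma=(1-2q)/\sqrt{q(1-q)}$. Then $\chi_0/\chi_1=p/(1-p)$, and $\gamma$ is strictly decreasing in $q$. Substituting $x=q\pm z\sqrt{q(1-q)}$ in $D(\pi\|q)=\int_q^\pi\frac{\pi-x}{x(1-x)}dx$ gives
$$d_1=\int_0^{\chi_1}\frac{\chi_1-z}{1+\gamma z-z^2}\,dz,\qquad d_0=\int_0^{\chi_0}\frac{\chi_0-z}{1-\gamma z-z^2}\,dz,$$
with positive denominators. Suppose that another optimal threshold, whose quantities we mark with a tilde, has $\tilde q>q$, so that $\tilde\gamma<\gamma$. Then $d_1=\tilde d_1$ forces $\chi_1>\tilde\chi_1$, while $d_0=\tilde d_0$ forces $\chi_0<\tilde\chi_0$. This contradicts $\chi_0/\chi_1=\tilde\chi_0/\tilde\chi_1$. All optimal thresholds thus have the same $q$, and they define the same quantizer. Theorem \ref{thm:structure} completes the proof.
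\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Channels with a Unique Stationary Point}

\begin{exmp}
Let $\phi_0$ and $\phi_1$ be Gaussian with means $-1$ and $1$ and variances $5$ and $1$. This channel was studied numerically in \cite{NN20} for $K=2$ and $p=1/2$. Its LLR is a constant minus $\frac25(Y-\frac32)^2$. By Theorem \ref{thm:main}, the optimal quantizer is unique for every $p$ and $K$, and so is the capacity-achieving pair. On the $Y$ axis the optimal quantizer has $2(K-1)$ thresholds, placed symmetrically about $3/2$.
\end{exmp}

\begin{exmp}
For on-off keying over a noncoherent Rayleigh fading channel, $Y$ is a circular complex Gaussian whose variance depends on $X$. The LLR is affine in $|Y|^2$, which is exponentially distributed given $X$. Its density is log-concave, so Theorem \ref{thm:main} applies.
\end{exmp}

\subsection{A Channel with Several Stationary Points}

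\begin{exmp}
\label{ex:quartic}
Let $\phi(y)=\alpha e^{-y^4}$ be a probability density with distribution function $\Phi$. For $d>0$, take $\phi_0(y)=\phi(y+d)$ and $\phi_1(y)=\phi(y-d)$. Then $L=8dY^3+8d^3Y$ has a positive derivative in $Y$. The assumptions of \cite{NN20} hold, as does our Assumption 1, and the noise is strictly log-concave.

Let $I_h$ be the mutual information when $Y$ is compared with $h$. The error formula for linear interpolation of $H$ gives
$$I_h=\frac{p(1-p)\,[\Phi(h+d)-\Phi(h-d)]^2}{2\zeta(1-\zeta)}$$
for some $\zeta$ between $\Phi(h-d)$ and $\Phi(h+d)$. So for each $h$, as $d\to0$ and uniformly in $p$,
$$\frac{I_h}{2p(1-p)d^2}\to\Gamma(h)=\frac{\phi(h)^2}{\Phi(h)(1-\Phi(h))}.$$
Near zero, $\Gamma(h)=4\alpha^2(1+4\alpha^2h^2+O(h^4))$. (This is the Fisher information of the one-bit output. That it can favor an asymmetric threshold in symmetric noise is known \cite{Farias}.) Fix $h_0>0$ with $\Gamma(\pm h_0)>\Gamma(0)$, and then $d$ so small that $I_{\pm h_0}>I_0$ for all $p$.

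Since $I_h\to0$ as $h\to\pm\infty$, there is a local maximum on each side of zero and a local minimum between them. Thus there are at least three stationary points \emph{for every} $p$. Also, $h=0$ is never optimal. By the symmetry $(p,h)\mapsto(1-p,-h)$, there are at least two optimal quantizers at $p=1/2$, and at least two capacity-achieving pairs.
\end{exmp}

\textbf{Remark:} The example shows that Assumption 2 cannot be dropped from Theorem \ref{thm:main}. It also shows that the exceptional set in Theorem \ref{thm:generic} can be nonempty, and that Theorem \ref{thm:generic} does not extend from maximizers to stationary points. The proof of \cite[Theorem 3]{NN20} fails at Lemma 1 of that paper, where two derivatives are interchanged. In the notation used there, the correct relation is $g'(a)=-\frac{ap_0}{(1-a)p_1}f'(a)$.

\section{Conclusion}

For any two distinct Gaussian output laws on the line, and for any channel with a log-concave LLR density, the mutual information has a single stationary point in the LLR thresholds for every number of levels. This remains true when the input distribution is optimized as well. Smoothness and a monotone likelihood ratio are not enough for either statement. Our condition (\ref{eq:cell}) is sufficient, and we do not claim that it is necessary.

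\appendix

\subsection{Proof of Lemma \ref{lem:channels}}
\label{app:channels}

\textbf{A pointwise criterion.} Suppose that Assumption 1 holds and that $R>0$. Suppose also that for each $c\in J$ there are a constant $\theta$ and a function $M\ge1/R(\cdot,c)$ such that $W(t)=w_1(t)(1-e^{c-t})M(t)$ is locally Lipschitz on $J$ and
\begin{equation}
\label{eq:test}
W'(t)\le w_1(t)\big[1+\theta(1-e^{c-t})\big]\quad\text{for almost every }t\in J.
\end{equation}
We claim that (\ref{eq:cell}) follows. Take $c=c(t_-,t_+)$ and $A_1=\int_{t_-}^{t_+}w_1$. Since $w_1(t)e^{c-t}=e^cw_0(t)$, the right side of (\ref{eq:test}) is integrable, and its integral over $(t_-,t_+)$ is $A_1$. Moreover $W$ has the sign of $t-c$. Integration therefore gives
$$|W(t_-)|+|W(t_+)|\le A_1.$$
If $t_-$ or $t_+$ is an end of $J$, we integrate up to a nearby interior point, discard its nonnegative term, and pass to the limit. At an endpoint that lies in $J$, we have $\partial c/\partial t_\pm=w_1(t_\pm)|1-e^{c-t_\pm}|/A_1$. Together with $M\ge1/R$, this proves (\ref{eq:cell}).

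\textbf{(1) Log-concave densities.} Assumption 1 holds on the interior $J$ of the support, where $\ell=\log w_1$ is concave and locally Lipschitz. Take $\eta=0$ and $M=1$, and let $\ell'$ be the right derivative. Almost everywhere,
$$W'(t)=w_1(t)\big[1+(\ell'(t)-1)(1-e^{c-t})\big].$$
Since $(\ell'(t)-\ell'(c))(1-e^{c-t})\le0$, (\ref{eq:test}) holds with $\theta=\ell'(c)-1$.

\textbf{(2) Gaussian densities with $\sigma_0<\sigma_1$.} We proceed in four steps.

\emph{Step 1: normalization and elementary bounds.} The LLR is a quadratic in $Y$ with a positive leading coefficient. After an affine change of the output, $L=t_0+Y^2/2$ and $\phi_1(y)\propto e^{\mu y-\lambda y^2/2}$, with $\lambda>0$ and $\mu\ge0$. Thus $J=(t_0,\infty)$, and for $t=t_0+y^2/2$ with $y>0$,
$$w_1(t)\propto f(y)/y,\qquad f(y)=e^{-\lambda y^2/2}\cosh(\mu y).$$
So Assumption 1 holds. Put $\psi(y)=\mu\tanh(\mu y)$ and $g(y)=\psi(y)/y$. Then $f'/f=\psi-\lambda y$, and $g$ is nonincreasing. From $\cosh v\ge1+v^2/2\ge\sqrt2\,v$ we get $\psi'(y)\le1/(2y^2)$. From $\sinh v\ge v$ we get $\tanh v\ge v/\sqrt{1+v^2}$ for $v\ge0$. Hence
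\begin{equation}
\label{eq:tanh}
|\psi(y)-\psi(z)|\le\frac{|y-z|}{2yz},\qquad g(z)\ge\frac{\mu^2}{\sqrt{1+\mu^2z^2}}\qquad(y,z>0).
\end{equation}

Next, $\kappa(s)=v+v\coth v-1$ with $v=s/2$. The derivative of $v\coth v$ is $(\sinh v\cosh v-v)/\sinh^2v$. It is odd, and it lies in $(0,1)$ for $v>0$, because $\sinh v\cosh v>v$ and $\sinh v\cosh v-\sinh^2v=(1-e^{-2v})/2<v$. Therefore
\begin{equation}
\label{eq:kappa}
\begin{cases}
\frac12<\kappa'(s)<1\ \text{ and }\ 0<\kappa(s)<s,&s>0,\\[2pt]
0<\kappa'(s)<\frac12\ \text{ and }\ s/2<\kappa(s)<0,&s<0.
\end{cases}
\end{equation}
Differentiating $(1-e^{-s})\kappa(s)=s-1+e^{-s}$ also gives
\begin{equation}
\label{eq:kode}
\frac{\kappa(s)}{e^s-1}=1-\kappa'(s).
\end{equation}

\emph{Step 2: the criterion in the variable $y$.} We choose
$$\eta(t)=\frac1{2(t-t_0)}=\frac1{y^2}.$$
Fix $c=t_0+x^2/2$ with $x>0$, and write
$$s=t-c=\frac{y^2-x^2}2,\qquad \kappa=\kappa(s),\qquad n=y^2-\kappa.$$
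By (\ref{eq:kappa}), $n>0$, so $R(t,c)=n/y^2>0$. We look for $M$ in the form $y\,m(y)$, with $m$ locally Lipschitz. The condition $M\ge1/R$ becomes $m\ge m_1:=y/n$. With $\theta=g(x)-\lambda-1$, (\ref{eq:test}) becomes
$$\frac d{dy}\big[f\,(1-e^{-s})\,m\big]\le f\,\big[e^{-s}+(g(x)-\lambda)(1-e^{-s})\big].$$
For $s\ne0$, this is equivalent to
\begin{equation}
\label{eq:goal}
s\,\big[\mathcal Lm+\lambda(1-ym)\big]\le0,\qquad\text{where}\quad\mathcal Lm=m'+\psi m-g(x)-\frac{1-ym}{e^s-1}.
\end{equation}
For $m_1$ we have $1-ym_1=-\kappa/n$, whose sign is opposite to that of $s$. So $m_1$ satisfies (\ref{eq:goal}) wherever $s\,\mathcal Lm_1\le0$. Using $dn/dy=y(2-\kappa'(s))$ and (\ref{eq:kode}), we find
\begin{equation}
\label{eq:Lm1}
n\,\mathcal Lm_1=y\psi(y)-ng(x)-\big(2-\kappa'(s)\big)\frac\kappa n.
\end{equation}
If $\mu=0$, then $\psi=g=0$, and $m=m_1$ works everywhere. From now on let $\mu>0$.

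\emph{Step 3: the range $y>x$.} Here we take $m=m_1$. By (\ref{eq:kappa}) and (\ref{eq:Lm1}), it suffices to prove
\begin{equation}
\label{eq:right}
y\psi(y)-ng(x)\le\kappa/n.
\end{equation}
Put $z=\sqrt{y^2-2\kappa}$. Since $0<\kappa<s$, we have $x<z<y$, and so $g(x)\ge g(z)$. Also
$$n=\frac{y^2+z^2}2\ge yz,\qquad\frac\kappa n=\frac{y^2-z^2}{y^2+z^2}.$$

$\bullet$ If $y\le2z$, then $y^2+z^2\le2z(y+z)$, and (\ref{eq:tanh}) gives
$$y\psi(y)-ng(x)\le y\big(\psi(y)-\psi(z)\big)\le\frac{y-z}{2z}\le\frac{y^2-z^2}{y^2+z^2}.$$

$\bullet$ If $y>2z$, then $\kappa/n>3/5$. With $\omega=\sqrt{1+\mu^2z^2}\ge1$, (\ref{eq:tanh}) gives
$$ng(x)\ge ng(z)\ge\frac{\mu^2y^2+\omega^2-1}{2\omega}\ge\mu y-\frac12\ge y\psi(y)-\frac12.$$
In both cases (\ref{eq:right}) holds.

\emph{Step 4: the range $y\le x$.} Here we take $m=\max(m_1,m_2)$, where
$$m_2(y)=g(x)\tanh(\mu y)/\mu.$$
We have $ym_2=(y/x)\tanh(\mu x)\tanh(\mu y)<1$, whereas $xm_1(x)=1$. So $m=m_1$ near $x$, and $m$ is locally Lipschitz on $(0,\infty)$. At almost every $y<x$, the pair $(m,m')$ equals $(m_i,m_i')$ for an index $i$ that attains the maximum. It is thus enough to check (\ref{eq:goal}) for each $m_i$ where it attains the maximum.

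The function $m_2$ satisfies $m_2'+\psi m_2=g(x)$. Since $1-ym_2>0$ and $s<0$, both $\mathcal Lm_2$ and $\lambda(1-ym_2)$ are positive. So (\ref{eq:goal}) holds for $m_2$.

Now let $y<x$ be a point with $m_1\ge m_2$, that is, $ng(x)\le\mu y\coth(\mu y)$. Here $n=y^2+|\kappa|$. By (\ref{eq:kappa}) and (\ref{eq:Lm1}), it suffices to prove
\begin{equation}
\label{eq:left}
ng(x)-y\psi(y)\le\frac{3|\kappa|}{2n}.
\end{equation}

$\bullet$ If $|\kappa|\ge2y^2$, the right side is at least $1$. The left side is at most
$$\mu y\big(\coth(\mu y)-\tanh(\mu y)\big)=\frac{2\mu y}{\sinh(2\mu y)}\le1.$$

$\bullet$ If $|\kappa|<2y^2$, put $z=\sqrt{y^2+4|\kappa|}$. Then $y<z<3y$, and $z<x$ because $|\kappa|<|s|/2$. From $(z-y)(z-3y)\le0$ we get $n=(3y^2+z^2)/4\le yz$. Hence $ng(x)\le y\psi(z)$, and (\ref{eq:tanh}) gives
$$ng(x)-y\psi(y)\le y\big(\psi(z)-\psi(y)\big)\le\frac{z-y}{2z}\le\frac{3(z^2-y^2)}{8yz}\le\frac{3|\kappa|}{2n}.$$
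In both cases (\ref{eq:left}) holds. This establishes (\ref{eq:test}), and with it Assumption 2. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:deriv}}
\label{app:deriv}

The partial derivatives of $-q_jH(b_j)$ with respect to the masses $(1-p)A_{0j}$ and $pA_{1j}$ are $\log(1-b_j)$ and $\log b_j$. Increasing $t_j$ moves these two kinds of mass from cell $j+1$ to cell $j$ at the rates $w(t_j)(1-a_j)$ and $w(t_j)a_j$. Hence
$$\frac{\partial I}{\partial t_j}=w(t_j)\Big[a_j\log\frac{b_j}{b_{j+1}}+(1-a_j)\log\frac{1-b_j}{1-b_{j+1}}\Big]=w(t_j)F_j.$$
The $A_{ij}$ are positive, and they are continuously differentiable in the endpoints that lie in $J$. This gives the stated smoothness of $F_j$. The same rates give
\begin{equation}
\label{eq:dc}
\frac{\partial c_j}{\partial t_j}=\frac{w(t_j)}{q_j}\Big(\frac{a_j}{b_j}-\frac{1-a_j}{1-b_j}\Big)=\frac{\beta_j^-}{S_j},\qquad\frac{\partial c_{j+1}}{\partial t_j}=\frac{\beta_j^+}{S_{j+1}}.
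\end{equation}
The $c_j$ do not depend on $\rho$. By (\ref{eq:Dint}),
$$F_j=\int_{c_j-t_j}^{c_{j+1}-t_j}\big[u(t_j+x)-u(t_j)\big]\,dx.$$
The integrand depends on $t_j$ and $\rho$ only through $t_j+\rho$. Writing $u$ for $u(t_j+x)$, its derivative in that variable is
$$u(1-u)-a_j(1-a_j)=(1-2a_j)(u-a_j)-(u-a_j)^2.$$
This integrates to $(1-2a_j)F_j-E_j/w(t_j)$. At a stationary vector $F_j=0$, so
$$w(t_j)\,dF_j=-\beta_j^+(dt_j-dc_{j+1})-\beta_j^-(dt_j-dc_j)-E_j(dt_j+d\rho).$$
By (\ref{eq:dc}) and (\ref{eq:N}), the first two terms add up to $-(N\,d\bt)_j$. This is (\ref{eq:jac}). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:psd}}
\label{app:psd}

By (\ref{eq:dc}), condition (\ref{eq:cell}) for cell $j$ reads
$$\frac{\beta_{j-1}^+}{R(t_{j-1},c_j)}+\frac{\beta_j^-}{R(t_j,c_j)}\le S_j.$$
We omit the terms at $t_0$ and $t_K$. If $t_K=T\in J$, this only discards a positive term. The Cauchy--Schwarz inequality now gives
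$$\frac{(\beta_{j-1}^+\xi_{j-1}+\beta_j^-\xi_j)^2}{S_j}\le\beta_{j-1}^+R(t_{j-1},c_j)\,\xi_{j-1}^2+\beta_j^-R(t_j,c_j)\,\xi_j^2.$$
Summing over the cells and using (\ref{eq:N}),
\begin{equation}
\label{eq:sum}
\xi^\top N\xi\ge\sum_{j=1}^{K-1}\eta(t_j)w(t_j)\,\xi_j^2\,\Big[(a_j-b_j)\kappa(t_j-c_j)+(b_{j+1}-a_j)\kappa(t_j-c_{j+1})\Big].
\end{equation}

We show that stationarity makes each bracket nonnegative. Let $a=u(t)$ and $b=u(t+s)$ with $s\neq0$. We have
$$u(t+x)-a=\frac{a(1-a)(e^x-1)}{1-a+ae^x},$$
and the denominator increases with $x$. So for $x$ between $0$ and $s$, the quantity $|u(t+x)-a|$ is at least $|b-a|\frac{e^x-1}{e^s-1}$ if $s>0$, and at most this value if $s<0$. Also $\int_0^s\frac{e^x-1}{e^s-1}\,dx=-\kappa(-s)$. By (\ref{eq:Dint}), it follows that
$$D(a\|b)\ge(a-b)\kappa(-s)\quad\text{if }s>0,\qquad D(a\|b)\le(a-b)\kappa(-s)\quad\text{if }s<0.$$
Apply this at $t=t_j$, with $s=c_j-t_j<0$ and with $s=c_{j+1}-t_j>0$. Since $F_j=0$,
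$$(a_j-b_j)\kappa(t_j-c_j)\ge D(a_j\|b_j)=D(a_j\|b_{j+1})\ge-(b_{j+1}-a_j)\kappa(t_j-c_{j+1}).$$
Because $\eta\ge0$, every term on the right side of (\ref{eq:sum}) is nonnegative. \hfill$\blacksquare$

\end{document}
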